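# A SHORT PROOF OF WOLKOWICZ'S WEAKEST CONSTRAINT QUALIFICATIONS FOR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

Wolkowicz's characterization of the regular points of a program with finitely many continuous convex constraints, on a locally convex space, is given a short proof. The geometric part is reduced to one inclusion between cones, obtained from one perturbation. His two optimality criteria are also proved, under their original hypotheses. Only the Hahn–Banach and bipolar theorems are quoted.

*Key words:* Convex Programming, Regular Point, Constraint Qualification, Badly Behaved Constraints, Directions of Constancy.

## 1. Introduction

Let $X$ be a real Hausdorff locally convex space and let $f^0,\dots,f^m:X\to R$ be continuous and convex. We study the program

$$\text{(P)}\qquad f^0(y)\to\min\quad\text{s.t.}\quad f^k(y)\le 0,\quad k\in\mathcal P=\{1,\dots,m\}.$$

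Write $S$ for its feasible set and $\mathcal P(x)=\{k\in\mathcal P: f^k(x)=0\}$. A point $x\in S$ is *regular* if the Kuhn–Tucker system

$$0\in\partial f^0(x)+\sum_{k\in\mathcal P(x)}\lambda_k\,\partial f^k(x),\qquad\lambda_k\ge0,\tag{1.1}$$

is consistent for every continuous convex $f^0$ that is minimized over $S$ at $x$.

For differentiable programs, weakest constraint qualifications go back to Guignard [9] and Gould and Tolle [7, 8]. Their convex counterpart is now called the basic constraint qualification (see e.g. [11]). Ben-Tal, Ben-Israel and Zlobec [3] used directions of constancy to characterize optimality with no qualification at all. Their test was simplified by Abrams and Kerzner [1], and extended to nondifferentiable functions in [2] and to cone constraints in [4]. See [5] for a textbook account.

Wolkowicz [14] identified the constraints responsible for a failure of (1.1), which he called "badly behaved". His main theorem [14, Theorem 6.1] gives three conditions equivalent to regularity. One of them is that no constraint is badly behaved and the cone of subgradients is closed.

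The only earlier route to this theorem that we know passes through [14, Lemma 4.1]. That lemma compares closures, convex hulls and intersections of several cones, and uses a Slater-type direction in four separate steps to reach a formula for the tangent cone. We use the same kind of direction once. The saving comes from perturbing a vector that lies *outside* the tangent cone. Since that cone is closed, the perturbed vector stays outside, and it then exhibits a badly behaved constraint directly. No rule for the polar of an intersection, and no compactness of subdifferentials, is needed.

Section 2 fixes notation, and Section 3 contains the perturbation argument. Section 4 proves the optimality criteria [14, Theorems 5.1 and 5.2], and Section 5 proves the main theorem. The theorems are not new, and the duality arguments are classical ones, written out for completeness. Our contribution is the reduction to Lemma 3.1 and the direct proof of that lemma.

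## 2. Preliminaries

The dual $X'$ carries the weak\* topology. All cones contain $0$. The *polar* $K^*$ of a subset $K$ of $X$ or $X'$ consists of the elements of the other space that pair nonnegatively with all of $K$. It is a closed convex cone, and it does not change if $K$ is replaced by the closed convex cone that $K$ generates. We quote two theorems (see e.g. [10]).

*Hahn–Banach theorem.* If $q$ is a finite sublinear functional on a real vector space $Z$ and $z\in Z$, then some linear $\ell\le q$ satisfies $\ell(z)=q(z)$.

*Bipolar theorem.* If $K$ is a convex cone in $X$ or $X'$, then $K^{**}=\overline K$.

The next lemma is a special case of the Mazur–Orlicz theorem [12], with its standard proof (cf. Simons [13]).

**Lemma 2.1.** *Let $q$ be a finite sublinear functional on a real vector space, with $q\ge0$ on a convex cone $K$. Then some linear $\ell\le q$ is nonnegative on $K$.*

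**Proof.** Put $\tilde q(z)=\inf_{c\in K}q(z+c)$. This is finite, since $q(z+c)\ge q(c)-q(-z)\ge-q(-z)$, and it is sublinear, since $K$ is a convex cone. Take a linear $\ell\le\tilde q$. Then $\ell\le q$, and $\ell(-c)\le\tilde q(-c)\le0$ for $c\in K$. ∎

From now on $x\in S$ is fixed and is mostly dropped from the notation, which otherwise follows [14]. By convexity, the directional derivative

$$p_k(d)=\lim_{t\downarrow0}\frac{f^k(x+td)-f^k(x)}t=\inf_{t>0}\frac{f^k(x+td)-f^k(x)}t$$

is finite and sublinear. A linear functional $\phi$ satisfies $\phi\le p_k$ exactly when $\phi(d)\le f^k(x+d)-f^k(x)$ for all $d$. It is then bounded above near $0$, hence continuous. With the Hahn–Banach theorem, this gives

$$\partial f^k(x)=\{\phi\text{ linear}:\phi\le p_k\},\qquad p_k(d)=\max\{\phi(d):\phi\in\partial f^k(x)\}.\tag{2.1}$$

The *linearizing cone* and the *cone of subgradients* are the convex cones

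$$C=\{d:p_k(d)\le0\text{ for all }k\in\mathcal P(x)\},\qquad B=\Big\{\sum_{k\in\mathcal P(x)}\lambda_k\phi^k:\lambda_k\ge0,\ \phi^k\in\partial f^k(x)\Big\}.$$

Empty sums are $0$. By (2.1),

$$(-B)^*=C.\tag{2.2}$$

In particular, $C$ is closed.

For $k\in\mathcal P(x)$, let $D_k^=$, $D_k^\le$ and $D_k^>$ be the sets of directions $d$ such that $f^k(x+td)$ is, respectively, $=0$, $\le0$ and $>0$ for all small $t>0$. For $\Omega\subset\mathcal P(x)$, put $D_\Omega^==\bigcap_{k\in\Omega}D_k^=$ and $D_\Omega^\le=\bigcap_{k\in\Omega}D_k^\le$. Empty intersections are $X$.

Since $f^k$ is convex, $D_k^\le$ is a convex cone. Also, if $f^k(x+td)\le0$ for one $t>0$, then the same holds for all smaller $t>0$. Thus $D_k^>$ is the complement of $D_k^\le$.

Let $F=\bigcup_{t>0}t(S-x)$ be the cone of feasible directions. The *tangent cone* of the convex set $S$ at $x$ is $T=\overline F$. Split the binding constraints into

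$$\mathcal P^==\{k\in\mathcal P:f^k=0\text{ on }S\},\qquad\mathcal P^<=\mathcal P(x)\setminus\mathcal P^=.$$

The nonbinding constraints stay negative near $x$, so

$$F=D^\le_{\mathcal P(x)}\subset C\cap D^=_{\mathcal P^=}.\tag{2.3}$$

## 3. The "badly behaved" constraints

The *badly behaved set* of [14] is

$$\mathcal P^b=\{k\in\mathcal P^=:\text{some }d\in C\cap D_k^>\text{ lies outside }\overline{D^=_{\mathcal P^=}}\}.$$

Let

$$U=\{d:p_k(d)<0\text{ for all }k\in\mathcal P^<\}.$$

This set is open, because each $p_k$ is an infimum of continuous functions. Since $U\subset D^\le_{\mathcal P^<}$, (2.3) gives

$$U\cap D^\le_{\mathcal P^=}\subset F.\tag{3.1}$$

For each $j\in\mathcal P^<$, choose $x^j\in S$ with $f^j(x^j)<0$, and put $v=\sum_{j\in\mathcal P^<}(x^j-x)$. For $k\in\mathcal P^<$ we have $p_k(v)\le\sum_jf^k(x^j)<0$. Hence

$$v\in F\cap U.\tag{3.2}$$

The vector $v$ plays the role of $\hat d$ in [14, (4.4)–(4.5)], from where we take the idea of moving towards it.

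**Lemma 3.1.** $\;C\cap D^\le_{\mathcal P^b}\subset T$.

**Proof.** Suppose that $d\in C\cap D^\le_{\mathcal P^b}$ and $d\notin T$. Since $T$ is closed, $e=d+tv\notin T$ for some $t>0$. The convex cone $C\cap D^\le_{\mathcal P^b}$ contains $d$ and $v$, so it contains $e$. Moreover $e\in U$, because $p_k(e)\le p_k(d)+tp_k(v)<0$ for $k\in\mathcal P^<$.

Thus $U\setminus T$ is an open neighbourhood of $e$, and by (3.1) it misses $D^\le_{\mathcal P^=}$. It follows that $e\notin\overline{D^=_{\mathcal P^=}}$ and that $e\in D_k^>$ for some $k\in\mathcal P^=$. As $e\in C$, this $k$ belongs to $\mathcal P^b$. That contradicts $e\in D^\le_{\mathcal P^b}$. ∎

## 4. Optimality criteria

We begin with the classical description of the cones that can serve in an optimality test (cf. [8] and [14, Theorem 2.1 and Lemma 5.1]). It is the only part of this section needed for the main theorem.

**Lemma 4.1.** *For a convex cone $M\subset X'$, the following are equivalent:*

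(a) *For every continuous convex $f^0$, the point $x$ is optimal for* (P) *if and only if $\partial f^0(x)\cap M\ne\emptyset$.*

(b) *$M=T^*$.*

(c) *$M$ is closed and $M^*=T$.*

**Proof.** Note that $T^*=F^*=(S-x)^*$.

Assume (b). If $\phi\in\partial f^0(x)\cap M$, then $f^0(y)-f^0(x)\ge\phi(y-x)\ge0$ for all $y\in S$. Conversely, if $x$ is optimal, then $p_0\ge0$ on $F$, and Lemma 2.1 and (2.1) give an element of $\partial f^0(x)\cap F^*$. So (a) holds.

Applied to the objectives $f^0=\phi\in X'$, statement (a) says that $\phi\in(S-x)^*$ if and only if $\phi\in M$. This is (b).

Finally, (b) and (c) are equivalent by the bipolar theorem. ∎

For $\Omega\subset\mathcal P^=$, consider the system

$$0\in\partial f^0(x)+\sum_{k\in\mathcal P(x)}\lambda_k\,\partial f^k(x)-(D_\Omega^=)^*,\qquad\lambda_k\ge0.\tag{4.1}$$

It is consistent exactly when $\partial f^0(x)$ meets the convex cone $M_\Omega=(D_\Omega^=)^*-B$. By (2.2) and (2.3), $M_\Omega\subset F^*=T^*$. So consistency of (4.1) always implies that $x$ is optimal. This includes (1.1), which is the case $\Omega=\emptyset$.

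**Theorem 4.1** ([14, Theorem 5.1]). *Let $\mathcal P^b\subset\Omega\subset\mathcal P^=$, and assume that $\operatorname{conv}D_\Omega^=$ and $M_\Omega$ are closed. Then $x$ is optimal for* (P) *if and only if* (4.1) *is consistent.*

**Proof.** By (2.2) and the bipolar theorem, $M_\Omega^*=C\cap\operatorname{conv}D_\Omega^=$. By (2.3) and Lemma 3.1,

$$F\subset C\cap\operatorname{conv}D_\Omega^=\subset C\cap D^\le_{\mathcal P^b}\subset T.$$

The closed cone $M_\Omega^*$ therefore equals $T$, and Lemma 4.1 applies. ∎

When $\Omega=\mathcal P^=$, no closure assumption is required. As in [4], we reduce this case to an ordinary multiplier argument. The one used here is of Fan–Glicksberg–Hoffman type [6].

**Theorem 4.2** ([14, Theorem 5.2]; see also [1, 2]). *The point $x$ is optimal for* (P) *if and only if* (4.1) *is consistent with $\Omega=\mathcal P^=$.*

**Proof.** Only necessity remains. Let $x$ be optimal, and put $I=\{0\}\cup\mathcal P^<$ and $K=D^\le_{\mathcal P^=}$. Every $d\in K$ satisfies $\max_{k\in I}p_k(d)\ge0$. Indeed, either $d\notin U$, or else $d\in F$ by (3.1) and then $p_0(d)\ge0$.

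Apply Lemma 2.1 on $(X\times R)^I$ to the functional $\max_{k\in I}(p_k(d_k)+r_k)$ and the cone $\{(d,0)_{k\in I}:d\in K\}$. We obtain linear functionals $\psi^k$ on $X$ and real numbers $\lambda_k$ such that $\sum_{k\in I}\psi^k\ge0$ on $K$ and

$$\sum_{k\in I}\big(\psi^k(d_k)+\lambda_kr_k\big)\le\max_{k\in I}\big(p_k(d_k)+r_k\big)\quad\text{for all }d_k\in X,\ r_k\in R.$$

Take all $d_k=0$. Letting $r$ be minus a coordinate vector gives $\lambda_k\ge0$, and $r=\pm(1,\dots,1)$ gives $\sum\lambda_k=1$. Next take $(d_k,r_k)=(d,-p_k(d))$ for one $k$, with all other pairs zero. This gives $\psi^k\le\lambda_kp_k$. Hence $\psi^k\in\lambda_k\partial f^k(x)$ by (2.1), where for $\lambda_k=0$ we use that a nonpositive linear functional vanishes.

If $\lambda_0=0$, then $v\in K\cap U$ yields the contradiction

$$0\le\sum_{k\in I}\psi^k(v)\le\sum_{k\in\mathcal P^<}\lambda_kp_k(v)<0.$$

So $\lambda_0>0$, and $\lambda_0^{-1}\sum_{k\in I}\psi^k\in K^*\subset(D^=_{\mathcal P^=})^*$. This solves (4.1), with zero multipliers on $\mathcal P^=$. ∎

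## 5. Weakest constraint qualifications

**Theorem 5.1** ([14, Theorem 6.1]). *Let $f^1,\dots,f^m$ be real-valued continuous convex functions on a real Hausdorff locally convex space, and let $x\in S$. The following are equivalent:*

(a) *$x$ is regular.*

(b) *$B$ is closed and $T=C$.*

(c) *$B$ is closed and $\mathcal P^b=\emptyset$.*

(d) *$B$ is closed and $C\subset\overline{D^=_{\mathcal P^=}}$.*

**Proof.** (a) ⇔ (b). Since (1.1) always implies optimality, regularity is statement (a) of Lemma 4.1 for $M=-B$. By that lemma and (2.2), it holds exactly when $B$ is closed and $C=T$.

(b) ⇒ (d). By (2.3), $C=\overline F\subset\overline{D^=_{\mathcal P^=}}$.

(d) ⇒ (c). This is immediate from the definition of $\mathcal P^b$.

(c) ⇒ (b). With $\mathcal P^b=\emptyset$, Lemma 3.1 reads $C\subset T$. The reverse inclusion holds because $C$ is closed and contains $F$. ∎

**Remark 5.1.** The last three steps use neither the closedness of $B$ nor Section 4. The equivalence of $T=C$, $\mathcal P^b=\emptyset$ and $C\subset\overline{D^=_{\mathcal P^=}}$ thus rests only on (2.3), the closedness of $C$, and Lemma 3.1.

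## References

[1] R.A. Abrams and L. Kerzner, "A simplified test for optimality", *Journal of Optimization Theory and Applications* 25 (1978) 161–170.

[2] A. Ben-Tal and A. Ben-Israel, "Characterizations of optimality in convex programming: the nondifferentiable case", *Applicable Analysis* 9 (1979) 137–156.

[3] A. Ben-Tal, A. Ben-Israel and S. Zlobec, "Characterization of optimality in convex programming without a constraint qualification", *Journal of Optimization Theory and Applications* 20 (1976) 417–437.

[4] J.M. Borwein and H. Wolkowicz, "Characterizations of optimality without constraint qualification for the abstract convex program", *Mathematical Programming Study* 19 (1982) 77–100.

[5] A. Dhara and J. Dutta, *Optimality conditions in convex optimization: a finite-dimensional view* (CRC Press, Boca Raton, 2012).

[6] K. Fan, I. Glicksberg and A.J. Hoffman, "Systems of inequalities involving convex functions", *Proceedings of the American Mathematical Society* 8 (1957) 617–622.

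[7] F.J. Gould and J.W. Tolle, "A necessary and sufficient qualification for constrained optimization", *SIAM Journal on Applied Mathematics* 20 (1971) 164–172.

[8] F.J. Gould and J.W. Tolle, "Geometry of optimality conditions and constraint qualifications", *Mathematical Programming* 2 (1972) 1–18.

[9] M. Guignard, "Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space", *SIAM Journal on Control* 7 (1969) 232–241.

[10] R.B. Holmes, *Geometric functional analysis and its applications* (Springer, New York, 1975).

[11] C. Li, K.F. Ng and T.K. Pong, "Constraint qualifications for convex inequality systems with applications in constrained optimization", *SIAM Journal on Optimization* 19 (2008) 163–187.

[12] S. Mazur and W. Orlicz, "Sur les espaces métriques linéaires II", *Studia Mathematica* 13 (1953) 137–179.

[13] S. Simons, "The Hahn–Banach–Lagrange theorem", *Optimization* 56 (2007) 149–169.

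[14] H. Wolkowicz, "Geometry of optimality conditions and constraint qualifications: the convex case", *Mathematical Programming* 19 (1980) 32–60.
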